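# First or Last, but Not Both: Temporal Operators Compatible with Non-Rigid Designators in Free Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Names and definite descriptions, such as 'the current chair', may denote different objects at different times. Over a constant domain, this makes temporal description logics undecidable once *next* or *eventually* is applied to concepts in a global ontology. We determine which operators can be applied to concepts instead. Our base logic is $\mathcal{ALCO}^\iota_u$ with full LTL on formulas, the operators 'ever' and 'at least twice' on concepts, and *next* on designated objects. We extend it with any set of MSO-definable temporal operators, each applicable to the whole trace or to a period of it. On finite traces with constant domain, satisfiability is decidable if and only if all the operators are *first-like* or all are *last-like*. These are effectively checkable algebraic properties, modelled on 'for the first time' and 'for the last time'. There are thus exactly two maximal decidable extensions, and both are Ackermann-complete. On infinite traces we treat the two model operators: each gives a decidable logic, and together they give an undecidable one.

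## 1. Introduction

A *definite description* such as 'the chair of this year's workshop' picks out one object today, another next year, and perhaps none in between. So does an *individual name* such as 'DL', when it is used for the current edition of a workshop. Terms of this kind are called *non-rigid designators* [1]. They can be represented in *free* description logics (DLs) such as $\mathcal{ALCO}^\iota_u$ [2], which has the universal role, nominals built from names and descriptions, and a semantics in which terms need not denote.

Combining such terms with time has proved difficult. With rigid names, temporal DLs are typically decidable if temporal operators apply only to concepts and formulas [3]. Artale and Mazzullo [4], adapting an argument of Degtyarev, Fisher and Lisitsa [5], showed that non-rigid names break this rule. A name can add one object to a concept, or remove one, at each step, and the concept becomes a counter. They asked whether decidability can be regained by restricting the temporal operators while keeping a real interaction with non-rigid terms.

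For the usual operators the answer is negative. With a constant domain and a global ontology, *next* alone and *eventually* alone both lead to undecidability [6, 7]. The decidable linear-time cases in [7, 8] need either expanding domains together with finite time, or a *next*-only language without ontologies.

In this paper we consider all *regular*, that is, MSO-definable, temporal operators. We add them to a base logic with a constant domain, unrestricted non-rigid terms and full LTL on formulas. The base logic can also say that an object is ever, or at least twice, in a concept, and it can apply *next* to a designated object. Operators may be confined to a period of the trace. We prove the following.

1. On finite traces, satisfiability is decidable exactly when all the added operators are *first-like* or all are *last-like*. Both properties can be decided from an automaton for the operator.
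2. The two maximal decidable logics are Ackermann-complete on finite traces.
3. On infinite traces, 'for the first time' and 'for the last time' each give a decidable logic, while their combination is undecidable.

The decidable logics follow unboundedly many designated objects over unbounded stretches of time. One of them can say that every chair was earlier a committee member, the other that every chair will later be one.

The counters of [4] survive in these logics, but their zero tests do not. The main step shows that, with first-like operators, the anonymous objects of any model can be stored in boundedly many counters in which waiting is always harmless. Satisfiability then reduces to Petri net reachability. Conversely, from *any* operator that is not first-like we extract one half of a zero test, and from any operator that is not last-like the other half.

The closest techniques come from data words. The link with Petri nets, and the encoding of a counter unit by a pair of positions, are due to Bojańczyk et al. [9]. Our quasimodels resemble the class automata of Bojańczyk and Lasota [10], whose emptiness problem is undecidable, and our colourings are similar in spirit to their guidance systems. Wu [11] found a decidable subclass of these automata. Guha, Manuel and Rishal [12] use monoids to delimit decidable extensions of two-variable logic on data words, and Blondin and Raskin [13] classify affine extensions of Petri nets. In our setting each object has a history of its own at all instants, and the objects must jointly witness existential concepts, so a different criterion is needed.

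Section 2 defines the logics and states the classification, and Section 3 gives examples. Section 4 proves decidability, Section 5 the lower bounds, and Section 6 the results on infinite traces. Section 7 discusses what remains open.

## 2. Temporal Free Description Logics with Regular Operators

### 2.1. Syntax and semantics

A *regular operator* $O$ of arity $\nu$ maps each non-empty word over $\{0,1\}^\nu$ to a word over $\{0,1\}$ of the same length. We require that its *graph* $L_O\subseteq(\{0,1\}^{\nu+1})^+$, the set of inputs annotated with their outputs, be regular. These are exactly the operators with MSO-definable truth conditions. They include $\bigcirc$, $\Diamond$ and $\mathcal U$, which we read strictly. An operator is always given by a finite automaton for its graph.

Four unary operators have a special role. At instant $t$, an object is in

- $\mathsf{ever}\,C$ if it is in $C$ at some instant, past, present or future;
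- $\mathsf{twice}\,C$ if it is in $C$ at two or more instants;
- $\mathsf{first}\,C$ if it is in $C$ at $t$ and at no earlier instant;
- $\mathsf{last}\,C$ if it is in $C$ at $t$ and at no later instant.

For a set $\Gamma$ of regular operators, the *terms*, *concepts* and *formulas* of $\mathcal{TL}(\Gamma)$ are

$$\tau::=a\mid\iota C,\qquad C::=A\mid\{\tau\}\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\exists u.C\mid O_E(C_1,\dots,C_\nu),$$

$$\varphi::=(C\sqsubseteq D)\mid(\{\tau\}\sqsubseteq\bigcirc C)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U\,\varphi .$$

Here $a$, $A$ and $r$ are individual, concept and role names, $u$ is the universal role, $O\in\Gamma\cup\{\mathsf{ever},\mathsf{twice}\}$, and $E$ is a concept, called the *scope*. We omit the scope $\top$. Other connectives are the usual abbreviations, and $\Box^+\varphi$ means that $\varphi$ holds now and at all later instants.

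A *finite trace* $(\Delta,(\mathcal I_t)_{1\le t\le n})$ is a sequence of interpretations over one non-empty domain $\Delta$. Each $\mathcal I_t$ is partial on individual names, and no symbol is assumed to be rigid. The term $\iota C$ denotes $d$ at $t$ if $C^{\mathcal I_t}=\{d\}$, and is undefined otherwise. The nominal $\{\tau\}$ is empty when $\tau$ is undefined.

The *period* of $E$ is the least interval containing all instants at which $E$ is non-empty. To evaluate $O_E(\vec C)$ at an object, apply $O$ to the word that records the object's membership in $\vec C$ over this period. Outside the period the concept is empty.

The formula $\{\tau\}\sqsubseteq\bigcirc C$ holds at $t$ if $\tau$ is undefined at $t$, or if $t<n$ and $\tau^{\mathcal I_t}\in C^{\mathcal I_{t+1}}$. The remaining clauses are standard [4]. A formula is *satisfiable* if it holds at instant 1 of some trace. Traces are finite until Section 6.

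### 2.2. First-like and last-like operators

Let $h\colon\Sigma^+\to M$ be a morphism into a finite semigroup. We call $h(w)$ the *value* of $w$, and let the empty word act as an identity. Fix an exponent $\omega\ge1$ such that every $x^\omega$ is idempotent.

A *modulus* of $h$ is a number $m\ge 1$ with $h(\Sigma^m)=h(\Sigma^{2m})$. Moduli exist and are closed under multiples. They all give the same semigroup $S=h(\Sigma^m)$, known as the *stable semigroup* [14]. We use the following terms.

- A *block* is a word of length $m$. For each $s\in S$ we fix a block $\bar s$ of value $s$.
- An *aligned* word is a concatenation of blocks.
- A *spot* is a pair $\sigma=(i,a)$ with $1\le i\le m$ and $a\in\Sigma$. It *occurs* in an aligned word if $a$ is the $i$-th letter of one of its blocks. We write $\bar s[\sigma]$ for $\bar s$ with its $i$-th letter replaced by $a$.
- A *mixture* of two words of equal length is a word of that length which agrees, at each position, with one of them.

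For an idempotent $e\in S$, put

$$K_e=\{w\text{ aligned}\mid(e\,h(w)\,e)^\omega=e\},$$

and let $\alpha(e)$ be the set of spots occurring in words of $K_e$. Every aligned word of value $e$ is in $K_e$.

**Definition 1.** Consider the following conditions, for all $x\in S$ and all idempotents $e,g\in S$:

- **(P)** $K_e$ is closed under mixtures;
- **(F)** $exg\,(eg)^\omega=exg$;
- **(L)** $(ge)^\omega\,gxe=gxe$.

The morphism $h$ is *first-like* if it satisfies (P) and (F), and *last-like* if it satisfies (P) and (L). An operator is first-like (last-like) if the syntactic morphism of its graph is.

The choice of $m$ is irrelevant, because padding with $\bar e$ does not affect membership in $K_e$. Reversing words exchanges the two notions.

Informally, $K_e$ consists of the behaviours that have no irreversible effect on an object which keeps behaving as $e$. Condition (P) says that this can be judged instant by instant. Condition (F) says that a behaviour which has once been repeated can be repeated later without effect.

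**Lemma 1.** *Suppose that $h$ satisfies (P).*

1. *$K_e$ consists of the aligned words all of whose spots are in $\alpha(e)$.*
2. *Let $s,g\in S$, with $g$ idempotent and $sg=s$. There is an idempotent $k=k(s,g)\in gSg$ such that $sk=s$, and every aligned $w$ with $s\,h(w)=s$ is in $K_k$.*

*Proof.* (1) Let $\sigma$ occur in $v\in K_e$. Mixing $v$ with a power of $\bar e$ gives $\bar e^{\,i}\,\bar e[\sigma]\,\bar e^{\,j}\in K_e$ for some $i,j$, and hence for all $i,j\ge0$. Every aligned word with spots in $\alpha(e)$ arises from such words by repeated mixing.

(2) Let $y_1,\dots,y_j$ list the elements $y\in S$ with $sy=s$, and put $k=(gy_1\cdots y_jg)^\omega$. Then $sk=s$. If $s\,h(w)=s$, then $w$ is an aligned factor of an aligned word of value $k$. Its spots are therefore in $\alpha(k)$, and (1) applies. ∎

**Lemma 2.** *It is decidable whether an operator is first-like. If $h_1,\dots,h_J$ are first-like and each $\pi_j$ maps the letters of an alphabet $\Lambda$ to letters in the domain of $h_j$, then $h=(h_1\pi_1,\dots,h_J\pi_J)$ is first-like. The same holds for last-like.*

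*Proof.* Condition (F) is a finite check. Condition (P) is equivalent to Lemma 1(1), which is an equality of regular languages. For the product, take a common modulus. Then (F) and (L) are inherited componentwise, and $K_{(e_1,\dots,e_J)}=\bigcap_j\pi_j^{-1}(K_{e_j})$ is closed under mixtures. ∎

### 2.3. Formula satisfiability and reductions

A *vector addition system with states* (VASS) is a finite automaton that increments and decrements counters over $\mathbb N$, without zero tests. The *reachability problem* asks for a computation from the initial to the final state with all counters zero at both ends. It is decidable [15] and complete for the class ACKERMANN [16, 17, 18], which is closed under elementary reductions. With zero tests it is undecidable [19].

Our main result is the following. It is proved as Theorems 2 and 3.

**Theorem 1.** *Let $\Gamma$ be a set of regular operators, and consider $\mathcal{TL}(\Gamma)$ formula satisfiability on finite traces.*

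1. *If all operators in $\Gamma$ are first-like, or all are last-like, the problem is decidable and in ACKERMANN.*
2. *Otherwise it is undecidable.*
3. *It is ACKERMANN-hard whenever some operator in $\Gamma$ lacks at least one of the two properties.*

We first simplify formulas. A *linked formula* has no descriptions and no atoms $\{\tau\}\sqsubseteq\bigcirc C$. Instead, some names $a$ have a *partner* $a'$, and models must satisfy $\{a\}^{\mathcal I_t}=\{a'\}^{\mathcal I_{t+1}}$ for all consecutive instants.

**Lemma 3.** *Every $\mathcal{TL}(\Gamma)$ formula can be turned, in elementary time, into an equisatisfiable linked formula.*

*Proof.* Working from the inside out, replace each $\iota C$ by a fresh name $a$. With $A$ fresh, add under $\Box^+$ the inclusions

$$\{a\}\sqsubseteq C\sqcap\forall u.(C\Rightarrow\{a\}),\qquad C\sqcap\neg\exists u.\{a\}\sqsubseteq\exists u.(C\sqcap A)\sqcap\exists u.(C\sqcap\neg A).$$

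Then replace each $\{a\}\sqsubseteq\bigcirc C$ by $(\{a\}\sqsubseteq\bot)\vee\bigcirc(\{a'\}\sqsubseteq C)$, where $a'$ is a fresh partner of $a$. ∎

**Remark 1.** Theorem 1 remains true if names must be rigid or must always denote. Both requirements are expressible. For the lower bounds, replace each name $a$ by $\iota A_a$, with $A_a$ fresh.

## 3. Motivations and examples

**Kinds of designators.** Artale and Mazzullo [4] distinguish several kinds of names, and the base logic $\mathcal{TL}(\emptyset)$ is chosen so that it can declare them. A name is rigid if $\Box^+(\mathsf{ever}\{a\}\sqsubseteq\{a\})$. It is a ghost if $\mathsf{ever}\{a\}\sqsubseteq\bot$. It never returns to an object, as required of their instantaneous designators, if $\mathsf{twice}\{a\}\sqsubseteq\bot$.

**Workshop scenario.** Following [4], let $\mathsf{dl}$ name the current edition of a workshop. Put $\mathsf{chair}=\iota\,\exists\mathsf{isGCof}.\{\mathsf{dl}\}$ and $\mathsf{PC}=\exists\mathsf{isPCMof}.\{\mathsf{dl}\}$. The base formula $\{\mathsf{chair}\}\sqsubseteq\bigcirc\mathsf{PC}$ puts the present chair on the next committee. In $\mathcal{TL}(\{\mathsf{first}\})$, the formulas

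$$\Box^+(\top\sqsubseteq\exists u.\mathsf{first}\,\mathsf{PC}),\qquad\Box^+(\mathsf{first}(\mathsf{PC}\sqcup\{\mathsf{chair}\})\sqsubseteq\neg\{\mathsf{chair}\})$$

say that every committee has a newcomer and that every chair has served on an earlier committee.

The logic $\mathcal{TL}(\{\mathsf{last}\})$ expresses all *response* constraints $\Box^+(C\sqsubseteq\Diamond D)$ between its concepts. On finite traces such a constraint is equivalent to $\Box^+(\mathsf{last}(C\sqcup D)\sqsubseteq\neg C)$. On infinite traces one adds $\mathsf{inf}\,C\sqsubseteq\mathsf{inf}\,D$, where $\mathsf{inf}\,C=\mathsf{ever}\,C\sqcap\neg\mathsf{ever}\,\mathsf{last}\,C$.

**Classifying operators.** Every morphism into a commutative semigroup is both first-like and last-like. Indeed, (F) and (L) are immediate, and an aligned $w$ is in $K_e$ iff $e\,h(a)^\omega=e$ for each letter $a$ of $w$. This covers $\mathsf{ever}$, $\mathsf{twice}$, and every operator that tests the total number of occurrences against a threshold or modulo a constant.

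The syntactic semigroup of $\mathsf{first}$ is $\{1,\mathbf n,\mathbf o,0\}$. Its elements are the values of the input–output pairs $00$, $11$, $10$ and $01$, and they satisfy $\mathbf{no}=\mathbf n$, $\mathbf{oo}=\mathbf o$ and $\mathbf{on}=\mathbf{nn}=0$. Each of $K_1$, $K_{\mathbf o}$, $K_0$ is the set of all words over a subalphabet, so (P) holds. Every idempotent $e$ satisfies $exe=ex$, which gives (F). Condition (L) fails for $g=1$, $x=\mathbf n$, $e=\mathbf o$. Thus $\mathsf{first}$ is first-like only, and $\mathsf{last}$ is last-like only.

The usual operators have neither property. For $\bigcirc$, let $e=h(00)$. Up to padding, $K_e$ contains $(00)(00)$ and $(01)(10)$, but not their mixture $(01)(00)$. For $\Diamond$, the values of $01$ and $00$ are idempotent. The word $(01)(10)(00)$ is in the graph, but no word of the graph contains $(00)(01)$. Hence both (F) and (L) fail.

## 4. Reasoning with first-like or last-like operators

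We represent models by quasimodels, as in [3, 4]. We then show that every quasimodel can be organised by a bounded schedule, and that a VASS can search for scheduled quasimodels.

### 4.1. Quasimodels

Fix a linked formula $\varphi$ with $J$ *operator concepts* $O_E(\vec C)$. Let $\mathsf{con}(\varphi)$ be the closure, under subconcepts and single negation, of the concepts of $\varphi$ and the nominals of its names and partners. A *type* is a subset $\boldsymbol t$ of $\mathsf{con}(\varphi)$ that respects $\neg$ and $\sqcap$. A *quasistate* is a non-empty set $\Theta$ of types such that:

- **Q1** each nominal is in at most one type of $\Theta$;
- **Q2** if $\exists r.C\in\boldsymbol t\in\Theta$, then some type of $\Theta$ includes $\{C\}\cup\{\neg D\mid\neg\exists r.D\in\boldsymbol t\}$;
- **Q3** for $\exists u.C\in\mathsf{con}(\varphi)$ and $\boldsymbol t\in\Theta$, we have $\exists u.C\in\boldsymbol t$ iff some type of $\Theta$ contains $C$.

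The periods of the $J$ scopes cut a trace into at most $2J+1$ intervals, called *phases*. A *layout* specifies a number $P\le2J+1$ of phases and, for each operator concept, a possibly empty interval of phases as its period. We try all layouts, so fix one.

A *letter* is a triple $(\boldsymbol t,\beta,p)$ of a type, a bit and a phase, where $\beta=1$ if $\boldsymbol t$ contains a nominal. It is *single* if $\beta=1$ and *anonymous* otherwise. Let $\Lambda$ be the set of letters. A *column* is a pair $(\Theta,p)$ of a quasistate and a phase. Given a word of columns, let $U_t$ and $Z_t$ be the sets of single and of anonymous letters whose type and phase come from the $t$-th column.

A *quasimodel* is a word of $n$ columns together with a finite family of *runs* in $\Lambda^n$, repetitions allowed, satisfying the following conditions.

- **B1** The phases $1,\dots,P$ all occur, in this order. The periods read off the quasistates agree with the layout, and no operator concept is in a type outside its period. The formula $\varphi$ holds at position 1, where $C\sqsubseteq D$ holds in a column if all its types containing $C$ contain $D$.
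- **M1** Each letter of $U_t$ is the $t$-th letter of exactly one run. The $t$-th letter of every other run is in $Z_t$.
- **R1** Consecutive letters of a run are *linked*: for each name $a$ with a partner, the first contains $\{a\}$ iff the second contains $\{a'\}$.
- **R2** For each run and each $O_E(\vec C)$ with non-empty period, the word recording $\vec C$ and $O_E(\vec C)$ along the run over that period is in $L_O$.

**Proposition 1.** *The formula $\varphi$ is satisfiable iff it has a quasimodel for some layout.*

*Proof.* $(\Rightarrow)$ At each instant of a model, the realised types form a quasistate. Choose one object of each realised type and give it bit 1. Give all other objects bit 0. Take as runs the words of the objects that are chosen at least once.

$(\Leftarrow)$ Take the runs as the domain, and interpret concept names and individual names at $t$ according to the $t$-th types. By Q1 and M1, each name has at most one value. Relate $d$ to $d'$ by $r$ if the type of $d'$ contains $\neg D$ whenever the type of $d$ contains $\neg\exists r.D$.

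By induction on concepts in $\mathsf{con}(\varphi)$, an object is in a concept iff the concept is in its type. For $\exists r$ and $\exists u$, use Q2, Q3 and M1. For operator concepts, use B1 and R2. Finally, R1 gives the condition on partners, and B1 gives $\varphi$. ∎

Let $h$ be the product, over the operator concepts, of the syntactic morphisms of their graphs, viewed as a morphism on $\Lambda^+$. If all operators are first-like, then so is $h$, by Lemma 2.

If all operators are last-like, read columns and runs backwards. Then B1 is still a regular condition, M1 is unchanged, names and partners exchange roles in R1, and $h$ becomes first-like. So assume from now on that $h$ is first-like, with modulus $m$ and stable semigroup $S$.

Conditions R1 and R2 are checked by a deterministic automaton $\mathcal A$ with state set $Q$. After a prefix satisfying R1, its state records the value of the part of the prefix in each phase. It also records which names with partners occur as nominals in the last letter.

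### 4.2. Schedules

Fix a word of $n$ columns. A *node* is a pair $(t,q)$ with $0\le t\le n$ and $q\in Q$. A run *visits* $(t,q)$ if its first $t$ letters lead $\mathcal A$ to $q$. The node $(t',q')$ is *freely reachable* from $(t,q)$ if $t\le t'$ and some word in $Z_{t+1}\cdots Z_{t'}$ leads from $q$ to $q'$.

Cut the columns into *windows* of length $\ell$, of which the last may be shorter. An *$(\ell,H)$-schedule* of a quasimodel provides the following for each window.

- At most $H$ *tracked* runs, including all runs that use a single letter in the window.
- A set of *stops*, each placed at a node of the window, its two ends included. Every untracked run visits one of these stops.
- A *colour* in $\{1,\dots,H\}$ for each stop.

The colours must satisfy two conditions:

- **S1** distinct stops of the same window or of adjacent windows have different colours;
- **S2** if two stops have the same colour, the later is freely reachable from the earlier.

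**Lemma 4.** *One can compute $\ell$ and $H$, elementary in the size of $\varphi$, such that every quasimodel has an $(\ell,H)$-schedule.*

*Proof.* Let $\rho=3\cdot|S|!$. By Ramsey's theorem for triangles, every sequence of $\rho$ elements of $S$ has two adjacent non-empty factors with the same idempotent product. Put $\ell=(\rho+1)m$, and count blocks from the beginning of each phase.

Call a window *ordinary* if it has length $\ell$ and lies within one phase. At most $P$ windows are not ordinary. In these, track the runs that use a single letter, and place a stop at each node at which another run enters the window.

An ordinary window contains $\rho$ consecutive blocks. For each run that is anonymous throughout the window, choose two adjacent aligned factors in the window with the same idempotent value $g$. If the run visits $(t,q)$ between them, call $(t,q,g)$ its *candidate*. The stops are the candidates chosen by more than $|\Lambda|$ runs. All runs without such a candidate are tracked.

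Each window now has at most $c=(\ell+1)|Q||S|$ stops and at most $(\ell+c)|\Lambda|$ tracked runs. Put

$$b=(|\Lambda|+1)\,m\,|\Lambda|\,\rho,\qquad B=(b+1)\rho+1 .$$

**Claim 1.** *Among any $B$ stops $(t_1,q,g),\dots,(t_B,q,g)$ from distinct ordinary windows of one phase, listed in temporal order, one is freely reachable from an earlier one.*

*Proof of Claim 1.* Let $s$ be the value that $q$ records for the current phase. Then $s\in S$ and $sg=s$. Let $k=k(s,g)$ be as in Lemma 1. Choose a set $X$ of $|\Lambda|+1$ runs with candidate $(t_B,q,g)$. For each of them, the factor from the beginning of the phase to $t_B$ has value $s$.

Suppose that a spot occurs at least $\rho$ times in such a factor. By the choice of $\rho$, it occurs in an aligned subfactor with an idempotent value $e$. So $s=sg=y\,exg$, where $x\in S$, and $y$ is in $S$ or absent. By (F), $s(eg)^\omega=s$. The spot thus occurs in an aligned word whose value fixes $s$, and so it belongs to $\alpha(k)$.

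It follows that, between the beginning of the phase and $t_B$, there are at most $b$ positions at which some run of $X$ shows a spot outside $\alpha(k)$. Hence there are $\rho$ consecutive intervals $(t_i,t_{i+1}]$ that contain no such position. At any position $t$, at most $|\Lambda|$ runs use single letters, so some run of $X$ is anonymous. For each $t$ in these intervals, $Z_t$ therefore contains a letter whose spot is in $\alpha(k)$.

For each of the intervals, form a word in $Z_{t_i+1}\cdots Z_{t_{i+1}}$ as follows. Begin with an anonymous factor of value $g$ following $t_i$, and end with one preceding $t_{i+1}$. These factors exist by the definition of candidates. They lie in different windows, so they do not overlap. Fill the positions between them with the letters just found. Since $sg=s$, all spots of the resulting word are in $\alpha(k)$. Its value is in $gSg$.

By the choice of $\rho$, the concatenation of these words from some $t_i$ to some later $t_j$ has an idempotent value $f\in gSg$. By Lemma 1(1), $(kfk)^\omega=k$. Condition (F), with $e=k$ and $x=f$, gives $kfk=kf$. Then $kfkf=kff=kf$, so $kf$ is idempotent, and

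$$kf=(kf)^\omega=(kfk)^\omega=k .$$

Consequently $sf=skf=sk=s$. The concatenation is anonymous, and $q$ was reached by an anonymous letter, so the other components of $q$ do not change either. The concatenation thus leads from $q$ to $q$. This proves the claim.

Now order the stops by putting $v<v'$ if $v'$ belongs to a later window and is freely reachable from $v$. This is a strict partial order. By Claim 1, every antichain has at most $W=cP(1+|Q||S|B)$ elements. By Dilworth's theorem [20], the stops can be partitioned into at most $W$ chains.

Colour each stop by its chain and the parity of its window. Stops of one window are incomparable, so S1 holds. Condition S2 holds by the definition of the order. It suffices to take $H=2W+(\ell+c)|\Lambda|$. ∎

### 4.3. Reduction to reachability

We keep one counter for each colour. A VASS cannot check that it has emptied a counter, so it may leave a run behind. Condition S2 makes this harmless, because the run can wait for a later stop of the same colour.

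**Lemma 5.** *One can construct, in elementary time, a VASS reachability instance that is positive iff a quasimodel exists.*

*Proof.* Take $\ell$ and $H$ from Lemma 4. A *plan* describes one window. It consists of:

- between 1 and $\ell$ columns;
- a list of at most $H$ *segments*, each a start state of $\mathcal A$ and a word with one letter from each column, which together use each single letter of each column exactly once;
- a set of stops with distinct colours, each given by an offset and a state.

The VASS guesses a sequence of plans in which adjacent plans share no colour. Its finite control checks B1. It also checks S2, by keeping for each colour the set of states freely reachable from the most recent stop of that colour. When it passes from a plan $\pi$ to the next plan $\pi'$, it does the following.

1. It matches some segments of $\pi$ one-to-one with segments of $\pi'$ that start in the states in which they end.
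2. For each unmatched segment of $\pi$, it increments the counter of some stop of $\pi'$ that is freely reachable from the end of the segment.
3. For each unmatched segment of $\pi'$, it decrements the counter of some stop of $\pi$ from which the start of the segment is freely reachable.
4. Any number of times, it moves a unit from the counter of a stop of $\pi$ to the counter of a stop of $\pi'$ freely reachable from it.

In the first plan, all segments start in the initial state of $\mathcal A$. Any number of units may be added for stops that are freely reachable from the initial node. In the last plan, all segments end in accepting states. Any number of units may be removed for stops from which an accepting node at the end of the plan is freely reachable. All counters must then be zero.

A scheduled quasimodel gives such a computation. The segments come from the tracked runs. Each untracked run is represented by one unit in the counter of a stop that it visits in the current window.

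Conversely, take a computation, and match the decrements of each counter bijectively with earlier increments of that counter. A unit added for a stop $v$ is removed for a stop $v'$ of the same colour. Since adjacent plans share no colour, $v'$ is $v$ itself or belongs to a later plan. By S2, $v'$ is freely reachable from $v$.

Now follow the units and segments through the computation, inserting anonymous words that witness each use of free reachability. This gives finitely many words of full length, all accepted by $\mathcal A$. Each segment is part of exactly one of them, and every letter outside the segments is in the appropriate $Z_t$. So M1 holds, and the words form a quasimodel. ∎

Lemma 3, Proposition 1 and Lemma 5 give the upper bound.

**Theorem 2.** *If all operators in $\Gamma$ are first-like, or all are last-like, then $\mathcal{TL}(\Gamma)$ formula satisfiability on finite traces is decidable and in ACKERMANN.*

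## 5. Reasoning beyond first-like and last-like operators

We show that every operator that is not first-like can forbid a behaviour *after* an object has been designated. Dually, every operator that is not last-like can forbid one *before*. Together they give zero tests.

### 5.1. Flags, tracks and gates

A formula *enforces* a property if a trace has the property exactly when it satisfies the formula under some interpretation of the auxiliary symbols. These symbols are always chosen fresh.

A *flag* is a concept name $F$ subject to $\Box^+((\top\sqsubseteq F)\vee(F\sqsubseteq\bot))$. By describing the run of an automaton with auxiliary flags, we can enforce any regular condition on the sequence of flag values.

Fix an operator $O$, and let $h$ now be the syntactic morphism of $L_O$. A *track* is a tuple $(\vec A,A')$ of $\nu+1$ concept names. Each object spells a word over $\{0,1\}^{\nu+1}$ on a track. Inclusions can restrict its current letter according to the flags and to the concepts it currently belongs to.

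**Lemma 6.** *There is a constant $\mu$ with the following property. Let a flag mark a non-empty interval $I$ with at least $\mu$ instants on either side. For any track, concept $C$ and set $Y$ of values, $\mathcal{TL}(\{O\})$ can enforce that every object in $\mathsf{ever}\,C$ spells on $I$ a word with value in $Y$.*

*Proof.* If a flag $F$ marks a non-empty interval, then the objects spelling a word of $L_O$ on it are exactly those in

$$\neg\mathsf{ever}\big(F\sqcap\neg(A'\Leftrightarrow O_F(\vec A))\big).$$

Since $h$ is syntactic, there are finitely many contexts $(v_i,v_i')$ such that $h(w)$ is determined by which of the words $v_iwv_i'$ are in $L_O$. Let $\mu$ bound their lengths. For each $i$, introduce a track that copies the given one on $I$, spells $v_i$ just before $I$, and spells $v_i'$ just after it. Mark this longer interval by a flag. A Boolean combination of the resulting concepts expresses $h(w)\in Y$. ∎

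Next we turn a failure of (F) into a prohibition of one letter at one position. This matters because an anonymous object chooses its letters instant by instant, and could evade a prohibition of a longer word.

**Lemma 7.** *Suppose that $h$ satisfies (P) but not (F). Then there is a* gate*: an element $x\in S$, aligned words $b,c$ of equal length, and a position $i$, such that*

- **G1** *$h(b)\,x=x=x\,h(c)$;*
- **G2** *$x\,h(w)\ne x$ whenever $w$ is a concatenation of mixtures of $b$ and $c$, at least one of which has $b_i$ at position $i$.*

*Proof.* Take idempotents $e,g$ and $s=eyg$ with $s(eg)^\omega\ne s$. Let $k=k(s,g)$. Note that $\bar g\in K_k$.

*Case 1: $\bar e\notin K_k$.* Some spot $(i,\bar e_i)$ is outside $\alpha(k)$. Take $x=s$, $b=\bar e$ and $c=\bar g$. Then G1 is immediate, and G2 follows from Lemma 1(2).

*Case 2: $\bar e\in K_k$.* By Lemma 1(1), $V=\{g\,h(w)\,g\mid w\in K_k\}$ is a monoid with identity $g$, and each of its elements is the value of a word in $K_k$. It contains $k$, the idempotent $f=(geg)^\omega$, and the elements

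$$\gamma_\sigma=h(\bar g\ \bar g[\sigma]\ \bar g),\qquad\sigma\in\alpha(k).$$

The monoid $V$ acts on the set $kV$ by right multiplication.

Suppose that every $\gamma_\sigma$ permutes $kV$. Then the idempotent $k'=(\prod_\sigma\gamma_\sigma)^\omega$ acts as the identity. Some aligned word of value $k'$ contains all spots of $\alpha(k)$, so $K_k\subseteq K_{k'}$. Hence $(k'fk')^\omega=k'$, and $f$ also acts as the identity. In particular $kf=k$. But then $s(eg)^\omega=sf=skf=s$, a contradiction.

So some $\gamma=\gamma_\sigma$ does not permute $kV$, and $r\gamma^\omega\ne r$ for some $r\in kV$. Put

$$x=\gamma^\omega r,\qquad b=(\bar g\ \bar g[\sigma]\ \bar g)^\omega,\qquad c=\bar g^{\,3\omega},$$

and let $i$ be a position at which $b$ and $c$ differ. Such a position exists because $\gamma\neq g$. Condition G1 holds.

A word $w$ as in G2 has value $\gamma^j$ with $j\ge1$. If $x\gamma^j=x$, then $x\gamma^\omega=x$. Multiplying on the left by $k$ and using $r=kr$, we get

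$$(k\gamma^\omega k)\,r\gamma^\omega=(k\gamma^\omega k)\,r .$$

Since $(k\gamma^\omega k)^\omega=k$, this gives $r\gamma^\omega=r$, a contradiction. ∎

### 5.2. The two halves of a zero test

A trace is *$p$-ticked* if it has length $(n+3)p-1$ for some $n\ge1$, and a flag marks the *ticks* $2p,3p,\dots,(n+1)p$. This condition is regular and is symmetric under time reversal. An *event name* denotes only at ticks and never denotes the same object twice. For an event name $a$ and a concept $B$, consider two properties:

- $\mathit{Close}(a,B)$: no object is in $B$ at a tick later than one at which $a$ denotes it;
- $\mathit{Open}(a,B)$: no object is in $B$ at a tick earlier than one at which $a$ denotes it.

**Lemma 8.** *If $O$ is not first-like, there is $p_0$ such that, for every multiple $p$ of $p_0$, the logic $\mathcal{TL}(\{O\})$ can enforce $\mathit{Close}(a,B)$ on $p$-ticked traces in which $a$ is an event name. If $O$ is not last-like, the same holds for $\mathit{Open}(a,B)$.*

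*Proof.* We prove the first statement. All the tools used are symmetric in time, so the second follows by reversal.

*Case 1: (P) holds.* Take a gate, and let $p_0\ge\mu$ be a multiple of $|b|$. Replacing $b$ and $c$ by powers, we may assume that they have length $p$. Choose a word $\tilde x$ of length $p$ and value $x$.

Surround each tick by a *round* of $p$ instants in which the tick is the $i$-th instant. Use a fresh name $\hat a$ to hold the value of $a$ throughout the round. That is, $\hat a$ denotes at all instants of a round or at none, agrees with $a$ at the tick, and satisfies $\{\hat a\}\sqsubseteq\bigcirc\{\hat a\}$ at the non-final instants of the round.

On a fresh track, the object denoted by $\hat a$ must spell $\tilde x$ during the round. Every other object must spell a mixture of $b$ and $c$, with $b_i$ at the tick if it is then in $B$. By Lemma 6, require that every object in $\mathsf{ever}\{a\}$ spell a word of value $x$ on the union of the rounds.

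Such an object spells a word $w\tilde xw'$. From $h(w)\,x\,h(w')=x$ we get $x=h(w)^\omega x\,h(w')^\omega$, and hence $x\,h(w')^\omega=x$. By G2, applied to $(w')^\omega$, the object is not in $B$ at a later tick. Conversely, if $\mathit{Close}(a,B)$ holds, let each object spell $b$ in all rounds before it is designated, if it ever is, and $c$ afterwards. By G1 this meets the requirements.

*Case 2: (P) fails.* Let $z\notin K_e$ be a mixture of two words of $K_e$. Choose a minimal set $D$ of positions such that no word of $K_e$ of length $|z|$ agrees with $z$ on $D$. Since $z$ is a mixture, $D$ has at least two elements, say $i<j$.

Consider the words of $K_e$ of length $|z|$ that agree with $z$ on $D\setminus\{i,j\}$. By minimality, one of them agrees with $z$ at $i$, and one agrees with $z$ at $j$. None does both. Put $\delta=j-i$ and $\lambda=|z|+m$, and let $p_0\ge2\lambda+\mu$ be a multiple of $\delta$.

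Let $N$ be a fresh concept name. For every $t$ from the first tick until $\lambda$ instants after the last tick, we enforce

$$N^{\mathcal I_t}\subseteq N^{\mathcal I_{t+\delta}}.\tag{$*$}$$

Use one track for each residue class of $t$ modulo $\lambda$. The *cell* of $t$ is the interval of length $|z|$ whose $i$-th instant is $t$. Each object must spell $\bar e$ between consecutive cells of the track, before the first cell, and after the last. Inside a cell it must agree with $z$

- on $D\setminus\{i,j\}$;
- at position $i$, if it is in $N$ there;
- at position $j$, if it is not in $N$ there.

By Lemma 6, require that the total value be invertible in the monoid $eSe$. This value is the product of the elements $e\,h(w)\,e$, where $w$ ranges over the contents of the cells. In a finite monoid, a product is invertible iff all its factors are. So the requirement says that every cell contains a word of $K_e$. By the choice of $D$, this can be arranged exactly when $(*)$ holds.

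Finally, require $\{a\}\sqsubseteq N$ and $N\sqcap\neg\{a\}\sqsubseteq\neg B$ at ticks. Since $\delta$ divides $p$, these conditions imply $\mathit{Close}(a,B)$. For the converse, put each object into $N$ from the instant at which $a$ denotes it. ∎

**Theorem 3.** *On finite traces, $\mathcal{TL}(\Gamma)$ formula satisfiability is ACKERMANN-hard if $\Gamma$ contains an operator that is not first-like or one that is not last-like. It is undecidable if $\Gamma$ contains one of each kind, possibly the same operator.*

*Proof.* Let $p$ be a common multiple of the constants that Lemma 8 gives for these operators. Take a counter machine whose initial and final states differ. Enforce that the trace is $p$-ticked, and that flags at the ticks spell a path of transitions from the initial to the final state. For each counter $j$, take event names $a_j,b_j$ and require:

- **E1** $a_j$ denotes exactly at the ticks that increment $j$, and $b_j$ exactly at those that decrement $j$;
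- **E2** $\mathsf{ever}\{a_j\}\equiv\mathsf{ever}\{b_j\}$;
- **E3** $\mathit{Close}(b_j,\{a_j\})$ or $\mathit{Open}(a_j,\{b_j\})$, whichever is available.

By E1 and E2, the objects define a bijection between the increments and the decrements of counter $j$. By E3, each increment precedes its decrement. Such a bijection exists iff the counter stays non-negative and ends at zero. This reduces VASS reachability to satisfiability.

If both properties are available, take fresh concept names $X_j,Y_j$ and add:

- **E4** $\mathit{Close}(a_j,X_j)$ and $\mathit{Open}(b_j,Y_j)$;
- **E5** $\top\sqsubseteq X_j\sqcup Y_j$ at each tick that tests counter $j$ for zero.

At a test, the value of counter $j$ is the number of objects that have been denoted by $a_j$ but not yet by $b_j$. By E4, such an object is in neither $X_j$ nor $Y_j$. So E5 forces the value to be zero.

Conversely, take a correct computation ending with all counters zero. Match decrements with earlier increments, and use one object for each matched pair, together with one spare object. Let $X_j$ contain the objects not yet denoted by $a_j$, and $Y_j$ those already denoted by $b_j$. No pair straddles a successful zero test of its counter, so E1–E5 hold. Reachability with zero tests therefore reduces to satisfiability. ∎

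## 6. Reasoning on infinite traces

We now let the instants be $1,2,\dots$, and keep the truth conditions of $\mathsf{ever}$, $\mathsf{twice}$, $\mathsf{first}$ and $\mathsf{last}$. In this section the superscript $\omega$ denotes infinite repetition.

We use the decidability of non-emptiness for data $\omega$-automata [9], in the following form. The input is a Büchi automaton $\mathcal G$, a finite automaton $\mathcal C_f$ and a Büchi automaton $\mathcal C_\omega$ over one alphabet. It is decidable whether some word accepted by $\mathcal G$ has a partition of its positions into *classes*, each of which spells a word accepted by $\mathcal C_f$ or $\mathcal C_\omega$.

**Theorem 4.** *On infinite traces, formula satisfiability is decidable and ACKERMANN-hard for $\mathcal{TL}(\{\mathsf{first}\})$ and for $\mathcal{TL}(\{\mathsf{last}\})$. It is undecidable for $\mathcal{TL}(\{\mathsf{first},\mathsf{last}\})$.*

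*Proof.* For the lower bounds, repeat the proof of Theorem 3 with a flag $\mathit{Tick}$ that holds finitely often. The property $\mathit{Close}(a,B)$ is expressed by

$$\Box^+\big(\mathsf{ever}\{a\}\sqcap\mathsf{last}(\{a\}\sqcup(B\sqcap\mathit{Tick}))\sqsubseteq\{a\}\big),$$

and $\mathit{Open}(a,B)$ by the same formula with $\mathsf{first}$.

For decidability, we first remove scopes. For our four operators, $O_E(C)$ equals $F\sqcap O(C\sqcap F)$, where a flag $F$ is made to mark the period of $E$. Next replace $\mathsf{twice}\,C$ by $\mathsf{ever}(C\sqcap\neg\mathsf{first}\,C)$ or by $\mathsf{ever}(C\sqcap\neg\mathsf{last}\,C)$.

Lemma 3 and Proposition 1 hold with the same proofs for quasimodels with one phase, infinitely many columns and countably many runs. We may assume that each run uses a single letter at least once. Condition B1 is now $\omega$-regular, and R2 says that operator concepts are recorded correctly along each run.

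*Chain languages.* The words satisfying R2 form a computable finite union of languages

$$\pi=\{w\in\Lambda_0^*\theta_1\Lambda_1^*\cdots\theta_r\Lambda_r^\omega\mid\text{each letter of }G\text{ occurs infinitely often in }w\},$$

with $r\le|\Lambda|$, where the sets $\Lambda_i$ increase for $\mathsf{first}$ and decrease for $\mathsf{last}$. To see this, take a word satisfying R2.

- For $\mathsf{first}$, list its letters as $\theta_1,\dots,\theta_r$ in order of first occurrence. Let $G=\emptyset$, and let $\Lambda_i$ consist of those of $\theta_1,\dots,\theta_i$ that contain no concept $\mathsf{first}\,C$.
- For $\mathsf{last}$, let $G$ be its set of infinitely recurring letters, and list the other letters in order of last occurrence. Let $\Lambda_i$ consist of those letters of $G\cup\{\theta_{i+1},\dots,\theta_r\}$ that contain no concept $\mathsf{last}\,C$.

In both cases $\pi$ contains the given word, and all words of $\pi$ satisfy R2.

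Given a quasimodel, assign to each run such a language $\pi$ and a factorisation, in which the displayed occurrences of the $\theta_i$ are *marked*. Between two instants, the run is in *stage* $(\pi,i)$ if it has read exactly $i$ marked letters. An instant $t$ is *blocked* for this stage if $\Lambda_i\cap Z_t=\emptyset$. For intervals $I,I'$, the triple $((\pi,i),I,I')$ is *safe* if no blocked instant lies strictly between an instant of $I$ and a later instant of $I'$.

**Claim 2.** *There are a set of* exceptional *runs and a partition of time into intervals, called* epochs*, both of computably bounded size, with the following property. If a non-exceptional run is in stage $\sigma$ between $t\in I$ and $t+1\in I'$, for epochs $I$ and $I'$, then $(\sigma,I,I')$ is safe.*

*Proof of Claim 2.* Put $\lambda=|\Lambda|+1$. Suppose that $t$ is blocked for $(\pi,i)$, and that just before $t$ a run is in a stage $(\pi,j)$ with $\Lambda_j\subseteq\Lambda_i$. Then its $t$-th letter is marked or single. If this happens at $\lambda$ instants, the run uses a single letter at one of them.

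In the decreasing case, suppose that $(\pi,i)$ has infinitely many blocked instants. Any finitely many runs assigned to $\pi$ will eventually all have reached stage $(\pi,i)$. Each of them then uses a single letter at one of the next $\lambda$ blocked instants. So at most $\lambda|\Lambda|$ runs are assigned to $\pi$, and we make them all exceptional.

For every other stage, select its first $\lambda$ blocked instants in the increasing case, and its last $\lambda$ in the decreasing case. If there are fewer, select them all. Make every run that uses a single letter at a selected instant exceptional. The epochs are the selected instants, as singletons, and the maximal remaining intervals.

Let a non-exceptional run be in stage $\sigma$ between $t$ and $t+1$. Suppose that $\lambda$ instants were selected for $\sigma$. By the first paragraph, $t+1$ precedes the last of them in the increasing case, and $t$ does not precede the first of them in the decreasing case. So each of $I$ and $I'$ is a singleton or contains no blocked instant. The same holds trivially if fewer instants were selected. Since $I$ and $I'$ are equal or adjacent, the triple is safe. This proves the claim.

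*Encoding.* Represent instant $t$ by a *header* followed by finitely many *entries*. The header is a class by itself. It records the column, the epoch and the letters of the exceptional runs.

There is one entry for each non-exceptional run that has used a single letter at or before $t$. It records the run's letter, its stages before and after $t$, the epoch, the parity of $t$, and whether this is the run's first entry. The entries of one run form a class.

Guess a set of triples. The automaton $\mathcal G$ checks the following.

- The word has the above format, with correct parities and epochs, and the guessed triples are safe.
- B1 holds, and M1 holds for the entries and exceptional runs together.
- The exceptional runs satisfy R1 and R2.
- For each name $a$ with a partner, column $t$ has a type with $\{a\}$ iff column $t+1$ has a type with $\{a'\}$.
- The stage before a first entry at $t$ can be reached from stage 0 of its language by a word in $Z_1\cdots Z_{t-1}$. This is checked by a subset construction. If $t>1$, such an entry contains no $\{a'\}$.

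The class automata accept lone headers, and infinite sequences of entries with the following properties. Exactly the initial entry is flagged as first. The letters and stages follow one language $\pi$, reach its last stage, and meet its recurrence condition. Consecutive entries are linked and have different parities. Their common stage and their epochs form a guessed triple.

By Claim 2, every quasimodel gives an accepted word for some guess.

Conversely, take an accepted word. By the parity condition, consecutive entries of a class belong to different instants. Prefix each class with the anonymous word provided for its first entry. Fill every gap spent in stage $(\pi,i)$ with letters of $\Lambda_i\cap Z_t$, which exist by safety. Together with the exceptional runs, this gives runs satisfying M1 and R2.

It remains to check R1. We show, by induction on $t'>1$, that an entry with $\{a'\}$ at $t'$ has its class predecessor at $t'-1$. The predecessor exists and contains $\{a\}$. Suppose that it is at $t<t'-1$. Then some entry or exceptional run has $\{a'\}$ at $t+1$. By induction, or by R1 for exceptional runs, the same class or run has $\{a\}$ at $t$. By Q1 and M1 it is our class, which thus has an entry strictly between $t$ and $t'$. This is a contradiction.

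So no gap precedes an entry with $\{a'\}$ or follows one with $\{a\}$. Filling the gaps with anonymous letters therefore preserves R1, and we obtain a quasimodel. ∎

## 7. Discussion and Future Work

We have classified the regular temporal operators that can be added to $\mathcal{TL}(\emptyset)$ on finite traces. There are exactly two maximal decidable choices. They are mirror images of each other, and satisfiability in each is equivalent to Petri net reachability. Non-rigid designators supply the counters, and undecidability arises when a behaviour can be forbidden both before one designation and after another.

The classification is relative to the base logic. The lower bounds use $\mathsf{twice}$ only to declare event names, and $\bigcirc$ on concepts only to hold a name for a bounded time. Scopes are used only in Lemma 6. They are unnecessary there if the graph of the operator has a neutral letter, since tracks can then be padded. In general they cannot be dropped. The operator that acts as $\mathsf{first}$ on words of even length and as $\mathsf{last}$ on the others gives a decidable logic without scopes, and an undecidable one with them.

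Several questions remain open. When every operator is both first-like and last-like, we have only the ACKERMANN upper bound, and it would be useful to know which of these logics are elementary. On infinite traces we have treated $\mathsf{first}$ and $\mathsf{last}$, but not all $\omega$-regular operators. One could also classify operators that occur only positively, or remove $\mathsf{twice}$ from the base logic. Finally, our quasimodels rely on the fact that nominal-free types can be duplicated freely. This fails in DLs that combine nominals, inverse roles and number restrictions, where the boundary may be different.

## References

1. M. Fitting, R. L. Mendelsohn. *First-Order Modal Logic*. Kluwer, 1998.
2. A. Artale, A. Mazzullo, A. Ozaki, F. Wolter. On free description logics with definite descriptions. KR 2021, 63–73.
3. D. M. Gabbay, A. Kurucz, F. Wolter, M. Zakharyaschev. *Many-Dimensional Modal Logics: Theory and Applications*. North-Holland, 2003.
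4. A. Artale, A. Mazzullo. Non-rigid designators in epistemic and temporal free description logics (extended version). arXiv:2308.08640, 2023.
5. A. Degtyarev, M. Fisher, A. Lisitsa. Equality and monodic first-order temporal logic. *Studia Logica* 72 (2002), 147–156.
6. C. Hampson, A. Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Trans. Comput. Log.* 16 (2015), 27:1–27:36.
7. A. Artale, R. Kontchakov, A. Mazzullo, F. Wolter. Non-rigid designators in modal and temporal free description logics. KR 2024, 82–93.
8. A. Artale, C. Hampson, R. Kontchakov, A. Mazzullo, F. Wolter. Decidability in first-order modal logic with non-rigid constants and definite descriptions. arXiv:2509.08165, 2025.
9. M. Bojańczyk, C. David, A. Muscholl, T. Schwentick, L. Segoufin. Two-variable logic on data words. *ACM Trans. Comput. Log.* 12(4), 2011.
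10. M. Bojańczyk, S. Lasota. An extension of data automata that captures XPath. *Log. Methods Comput. Sci.* 8(1), 2012.
11. Z. Wu. A decidable extension of data automata. arXiv:1106.1235, 2011.
12. S. Guha, A. Manuel, S. P. Rishal. Set automata and limits of decidability of two-variable logic on data words. arXiv:2605.09077, 2026.
13. M. Blondin, M. Raskin. The complexity of reachability in affine vector addition systems with states. LICS 2020.
14. H. Straubing. On logical descriptions of regular languages. LATIN 2002.
15. E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM J. Comput.* 13 (1984), 441–460.
16. J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019.
17. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
18. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
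19. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
20. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51 (1950), 161–166.
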